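# A Universal Iteration Count for Fixed-step Large-update Kernel Algorithms on Random Semi-definite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the primal-dual large-update interior-point method (IPM) for semi-definite optimization (SDO) with a fixed step size $\alpha$. The problems have random $n\times n$ constraint matrices, obtained by symmetrizing matrices with independent, symmetrically distributed, subgaussian entries of unit variance. The number of constraints is a fixed fraction of $n(n+1)/2$, and the identity is the starting point. For every smooth kernel with $\psi''>0$ and $t\psi''(t)>\psi'(t)$ on $[1,\infty)$, we show that all sufficiently small constant steps are feasible with high probability. The threshold on $\alpha$ does not depend on the dimension, the accuracy or the distribution. Apart from a bounded number of initial updates, the number of Newton steps per barrier update equals an explicit integral of $1/\psi'$, divided by $\alpha$, up to a factor $1+O(\alpha)$. For general distributions, including discrete ones, the result covers a reduction of the duality gap by a small fixed power of $n$. For Gaussian data it covers accuracies down to $e^{-\sqrt n}$.

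**Keywords** Semi-definite optimization, Kernel function, Interior-point algorithm, Probabilistic analysis, Universality

## 1. Introduction

We consider the SDO problem and its dual,

$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Each kernel function $\psi$ defines a primal-dual IPM for this pair [5, 17]. Two examples are

$$\psi_c(t)=\frac{t^2-1}{2}-\log t,\qquad \psi_p(t)=\frac{t^2-1}{2}-(t-1)e^{p(1/t-1)},\quad 1\le p<2. \tag{1}$$

The second is due to Zhao and Zhang [21], who proved the large-update bound $O(\sqrt n(\log n)^2\log\frac n\epsilon)$. Self-regular kernels give $O(\sqrt n\log n\log\frac n\epsilon)$ [17], and wide-neighborhood methods give $O(\sqrt n\log\frac n\epsilon)$ [1, 10]. The recent barrier of Song and Zhang [18] needs $\widetilde O(\sqrt m)$ iterations, which helps when $m<n$.

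Such upper bounds do not tell us how many iterations a kernel actually takes, or which of two kernels is faster. In [21] these questions are examined experimentally, with a constant step size. The counts are roughly proportional to $1/\alpha$, depend little on the update parameter $\theta$, and decrease as $p$ grows. Worst-case theory cannot cover such steps, because they can leave the cone (Remark 5.7).

Motivated by these experiments, we determine the iteration count on random problems. Let $E$ be the identity and $N=n(n+1)/2$. For a fixed $\kappa\in(0,\frac12)$, let

$$A_i=\tfrac12(\Xi_i+\Xi_i^T),\quad b_i=\operatorname{Tr}A_i,\quad C=E+\sum_i A_i,\qquad \kappa N\le m\le(1-\kappa)N. \tag{2}$$

The entries $\xi$ of the matrices $\Xi_i$ are independent and symmetrically distributed, with $\mathbb E\xi^2=1$ and $\mathbb E\exp(\xi^2/\varsigma^2)\le2$ for a fixed $\varsigma$. Random signs are an example. As in the test problem of [21], the point $X=S=E$, $y=(1,\dots,1)^T$ is feasible. We assume that

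$$\psi\in C^\infty(0,\infty),\quad\psi(1)=\psi'(1)=0,\quad\psi''>0,\quad t\psi''(t)>\psi'(t)\ \text{ for }t\ge1. \tag{3}$$

The last condition appears in [5]. Let $\varrho$ be the inverse of $\psi$ on $[1,\infty)$. For a threshold $1\le\tau\le\tau_0n$, with $\tau_0$ fixed, define

$$T_\psi=\int_{t_0}^{t_1}\frac{2\,dt}{\psi'(t)},\qquad t_0=\varrho(\tau/n),\quad t_1=\frac{t_0}{\sqrt{1-\theta}}. \tag{4}$$

Our main result, Theorem 5.5, concerns a sufficiently small constant $\alpha$ and large $n$. With high probability, every barrier update after the first $O(1)$ costs

$$(1+O(\alpha))\,T_\psi/\alpha$$

Newton steps. This holds for every distribution in (2) if $\epsilon\ge n^{1-c_0}$, where $c_0>0$ is an absolute constant and $n$ is the initial gap. For Gaussian entries it holds if $\epsilon\ge e^{-\sqrt n}$. When $\tau=\tau_0n$, the cost of an update does not depend on the dimension. The leading term never involves $\psi$ on $(0,1)$, although that part of the kernel governs the worst-case bounds.

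The closest earlier work concerns linear optimization (LO). Model (2) is a matrix version of a model of Todd [19]. Mizuno, Todd and Ye [13] predicted long steps under the unproved assumption that the scaled subspace is freshly random at each iteration. The rigorous analyses in [4, 20] give bounds that grow polynomially in $n$. For Gaussian SDO, Amelunxen and Bürgisser [2] studied the rank of the solution. Universality of running times was observed for several algorithms in [7] and proved for first-order methods on least squares in [16]. Universality for convex recovery problems is studied in [15]. We know of no published result that determines the iteration count of an IPM for SDO kernel by kernel, or shows that it is independent of the distribution of the data.

The difficulty is that every Newton system depends on the same random data. For Gaussian data, we condition on one point of the central path and rotate the constraint space about that point. The last inequality in (3) makes the whole history of the algorithm stable under these rotations. The same stability lets us replace the Gaussian entries by Lindeberg's method [6], using the interpolation of laws from [9].

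Section 2 collects preliminaries. Section 3 describes the algorithm and analyzes one step. Section 4 gives properties of the Gaussian central path, and Section 5 derives the iteration count. Section 6 compares the formula with the tables of [21], and Section 7 concludes.

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the Frobenius, spectral and nuclear norms. For a linear map on the space $S^n$ of symmetric matrices, $\|\cdot\|$ is the norm induced by the Frobenius norm. The vector $\lambda(A)$ lists the eigenvalues in non-increasing order. We put $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. The positive constants $c,K$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa,\theta,\tau_0,\psi$ and on any subscript shown. We always take $n$ large in terms of these data, $\alpha$ and $\varsigma$.

## 2. Preliminaries

Let $L=\{A_1,\dots,A_m\}^\perp\subset S^n$. The linear constraints say that $X\in E+L$ and $S\in E+L^\perp$. For $0<\nu\le1$, the $\nu$-center $(X(\nu),S(\nu))$ is the unique strictly feasible pair with $XS=\nu E$. It depends smoothly on $(L,\nu)$. The matrices

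$$x=X(\nu)-E\in L,\qquad s=S(\nu)-E\in L^\perp$$

are orthogonal, so

$$\operatorname{Tr}X(\nu)+\operatorname{Tr}S(\nu)=n(1+\nu). \tag{5}$$

For an invertible matrix $G$, put $\mathcal GA=GAG^T$ and $\mathcal G^*A=G^TAG$. We call $G$ a *frame* of a positive definite pair $(X,S)$ if $\mathcal G^{-1}X=\mathcal G^*S$. Equivalently, $W=GG^T$ is the Nesterov–Todd scaling matrix [14], characterized by $WSW=X$. Frames are unique up to an orthogonal factor on the right. Given a reference value $\nu$, the *deviation* $H$ is defined by

$$\mathcal G^{-1}X=\mathcal G^*S=\sqrt\nu\,(E+H).$$

The $\nu$-center has the frame $G_\nu=\nu^{-1/4}X(\nu)^{1/2}$, with $H=0$. We put

$$\|Y,Z\|_G=\max\{\|Y\|,\|Z\|,\|\mathcal G^{-1}Y\|,\|\mathcal G^*Z\|\},$$

and write $|Y,Z|_G$ for the same maximum with spectral norms.

Let $\mathcal P$ and $\mathcal Q$ be the orthogonal projections onto $\mathcal G^{-1}L$ and its orthogonal complement $\mathcal G^*L^\perp$. Consider the system

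$$Y\in Y_0+L,\qquad Z\in Z_0+L^\perp,\qquad \mathcal G^{-1}Y+\mathcal G^*Z=R. \tag{6}$$

Its solution is given by

$$\mathcal G^{-1}Y=\mathcal PR-\mathcal P\mathcal G^*Z_0+\mathcal Q\mathcal G^{-1}Y_0,\qquad \mathcal G^*Z=R-\mathcal G^{-1}Y. \tag{7}$$

**Definition 2.1**
The pair $(L,G)$ is *$K$-stable* if (6) implies $\|Y,Z\|_G\le K(\|R\|+\|Y_0\|+\|Z_0\|)$.

**Lemma 2.2**
Suppose that for all $B\in S^n$,

$$\|z\|\lesssim\|\mathcal G^{-1}(z+B)\|+\|B\|\quad(z\in L),\qquad \|z\|\lesssim\|\mathcal G^*(z+B)\|+\|B\|\quad(z\in L^\perp). \tag{8}$$

Then $(L,G)$ is $O(1)$-stable.

*Proof*
Taking $B=0$ and passing to adjoints gives $\|\mathcal P\mathcal G^*\|,\|\mathcal Q\mathcal G^{-1}\|\lesssim1$. Hence (7) bounds $\mathcal G^{-1}Y$ and $\mathcal G^*Z$. Applying (8) with $B=Y_0$ and $B=Z_0$ then bounds $Y$ and $Z$. □

We use the following known results.

**Theorem 2.3**
(Gordon [8], with Gaussian concentration) Let $\mathcal S$ be a set of unit vectors with width $w=\mathbb E\sup_{z\in\mathcal S}\langle g,z\rangle$, where $g$ is standard Gaussian. If $t=\sqrt m-1-w>0$, then a uniformly random subspace of codimension $m$ meets $\mathcal S$ with probability at most $e^{-t^2/2}$.

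**Theorem 2.4**
(Theorem 5.17 in [12]) If $f$ is 1-Lipschitz on $SO(d)$ for the Frobenius distance, then $\mathbb P(f\ge\mathbb Ef+t)\le e^{-(d-2)t^2/24}$ under Haar measure.

**Theorem 2.5**
(See [3]) Let $g$ be standard Gaussian in $S^n$. Let $\gamma\in R^n$ list the midpoint quantiles of the semicircle law on $[-2,2]$ in decreasing order. Then

$$\mathbb E\big\|\lambda(g)-\sqrt{N/n}\,\gamma\big\|=o(\sqrt N),\qquad\mathbb E\|g\|_\infty=O(\sqrt n).$$

If $\eta,\eta'$ are independent semicircle variables and $f$ is Lipschitz, then $\mathbb E\,\eta f(\eta)=\mathbb E\frac{f(\eta)-f(\eta')}{\eta-\eta'}$.

**Theorem 2.6**
([11]) Let an $m\times N$ matrix with $m\le(1-\kappa)N$ have independent, symmetric, uniformly subgaussian entries of variance one. With probability at least $1-e^{-c'N}$, its singular values lie in $[c'\sqrt N,\sqrt N/c']$. Here $c'>0$ depends only on $\kappa$ and the subgaussian bound.

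## 3. A generic primal-dual algorithm for SDO

Given a target $\mu$ and a frame $G$, put $V=\mathcal G^{-1}X/\sqrt\mu$ and $\Psi(V)=\operatorname{Tr}\psi(V)$. The search direction is defined by

$$\Delta X\in L,\qquad\Delta S\in L^\perp,\qquad \mathcal G^{-1}\Delta X+\mathcal G^*\Delta S=-\sqrt\mu\,\psi'(V). \tag{9}$$

It does not depend on the choice of frame, and it is defined for infeasible positive definite pairs too. We analyze the algorithm of [21] with a fixed step.

```
Algorithm 1
Input: τ, ε, θ and a step size α.
X := E;  S := E;  μ := 1;
while nμ ≥ ε do
    μ := (1 − θ)μ;
    while Ψ(V) > τ do
        solve (9);
        (X, S) := (X, S) + α(ΔX, ΔS);
```

Put $\bar t=2\varrho(\tau_0)/\sqrt{1-\theta}$. We accompany the iterates by deterministic reference values. Given $\nu$ and $\mu$, let

$$v=\sqrt{\nu/\mu},\qquad\beta=\psi'(v)/v,\qquad\sqrt{\nu_+}=(1-\alpha\beta/2)\sqrt\nu. \tag{10}$$

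**Definition 3.1**
A *schedule* is a non-increasing sequence $\sigma=(\mu_0,\dots,\mu_k)$ of powers of $1-\theta$ for which (10), started at $\nu_0=1$, gives $1\le v_j\le\bar t$ for all $j\le k$. Its iterates $(X_j,S_j)$ start at $(E,E)$, and step $j$ uses the target $\mu_j$.

For small $\alpha$ we have $\nu_k\ge e^{-k}$, and the exponent of $1-\theta$ in $\mu_k$ is at most $k+O(1)$. Thus there are $O(4^k)$ schedules with last index at most $k$.

We normalize the direction by $\nu$:

$$D_X=\frac{\mathcal G^{-1}\Delta X}{\sqrt\nu},\qquad D_S=\frac{\mathcal G^*\Delta S}{\sqrt\nu},\qquad\omega=\frac{|\Delta X,\Delta S|_G}{\sqrt\nu}.$$

Then $D_X\perp D_S$, $V=v(E+H)$ and $D_X+D_S=-\psi'(V)/v$. Our main task is to prove that $\omega=O(1)$.

We shall vary $(L,X,S)$ smoothly, keeping $\nu$ and $\mu$ fixed. Denote derivatives by dots, and put

$$\phi=\frac{\|\mathcal G^{-1}\dot X+\mathcal G^*\dot S\|}{2\sqrt\nu},\qquad u=\frac{\max\{\|\mathcal G^{-1}\dot X\|,\|\mathcal G^*\dot S\|\}}{\sqrt\nu}.$$

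Define $u'$ like $u$, using the derivatives $\Delta\dot X,\Delta\dot S$ of the direction. Write $G^{-1}\dot G=\Gamma+\Theta$, with $\Gamma$ symmetric and $\Theta$ skew. Differentiation gives

$$\begin{aligned}\mathcal G^{-1}\dot X/\sqrt\nu&=\dot H+[\Theta,H]+\{\Gamma,E+H\},\\ \mathcal G^*\dot S/\sqrt\nu&=\dot H+[\Theta,H]-\{\Gamma,E+H\}.\end{aligned} \tag{11}$$

The same formulas hold for $\Delta X$ and $\Delta S$, with $E+H$ replaced by $D_X$ and $D_S$, respectively. In particular, $\phi=\|\dot H+[\Theta,H]\|$.

By rotating the frames, we can arrange that $\Theta=0$ at any given parameter value. If $\|H\|_\infty\le\frac12$ and $1\le v\le\bar t$, it follows that $\phi,\|\Gamma\|\le u$ and

$$\|\mathcal G^{-1}\Delta\dot X+\mathcal G^*\Delta\dot S\|\lesssim\sqrt\nu\,(1+\omega)u. \tag{12}$$

Here we used $\|\frac{d}{dt}f(H)\|\le\max|f'|\,\|\dot H\|$, where the maximum is over an interval containing the spectrum.

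**Lemma 3.2**
Let $G$ be invertible, and suppose that

$$\mathcal G^{-1}X=\sqrt\nu(E+B_1+B_2),\qquad\mathcal G^*S=\sqrt\nu(E+B_1-B_2),$$

where $\|B_1\|_\infty$ and $\|B_2\|_\infty$ are below a small absolute constant. Then $(X,S)$ has a frame $GT$, with $T$ symmetric, whose deviation is $B_1+q$, and

$$\|T-E\|_\infty\lesssim\|B_2\|_\infty,\qquad\|q\|_\infty\lesssim\|B_2\|_\infty^2,\qquad\|q\|\lesssim\|B_2\|_\infty\|B_2\|.$$

With $a=\|\dot B_2\|+\|B_2\|_\infty\|\dot B_1\|$, we also have $\|\dot T\|\lesssim a$ and $\|\dot q\|\lesssim\|B_2\|_\infty a$.

*Proof*
Write $\tilde X,\tilde S=E+B_1\pm B_2$, and let $T\succ0$ satisfy

$$T^2=\tilde S^{-1/2}(\tilde S^{1/2}\tilde X\tilde S^{1/2})^{1/2}\tilde S^{-1/2}.$$

By the binomial series, $T$ and $T\tilde ST=T^{-1}\tilde XT^{-1}$ are noncommutative power series in $B_1,B_2$. These series converge absolutely near zero, and their coefficients do not depend on $n$.

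For $B_2=0$ the two matrices equal $E$ and $E+B_1$. Changing the sign of $B_2$ inverts $T$ and preserves $T\tilde ST$. Hence each monomial of $T-E$ contains $B_2$, and each monomial of $q$ contains it at least twice. The bounds follow term by term. □

**Lemma 3.3**
For every $\Lambda\ge1$ there is $h$ such that the following holds when $\alpha$ is small in terms of $\Lambda$. Suppose that $1\le v\le\bar t$, $\|H\|_\infty\le h\alpha$ and $\omega\le\Lambda$. Then the next iterate is positive definite. In a suitable frame, and with reference value $\nu_+$,

- (a) $\|H_+\|_\infty\le h\alpha$;
- (b) $\|V_+-V+\frac\alpha2\psi'(V)\|\lesssim_\Lambda\alpha^2\|\psi'(V)\|$;
- (c) $\phi_+\le(1-c\alpha)\phi+K_\Lambda\alpha^2(u+u')$ for every variation.

*Proof*
Apply Lemma 3.2 with $B_1=H+\frac\alpha2(D_X+D_S)$ and $B_2=\frac\alpha2(D_X-D_S)$. Since $\|D_X-D_S\|=\|D_X+D_S\|$, we obtain (b). Moreover,

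$$H_+=f(H)+\frac q{1-\alpha\beta/2},\qquad f(t)=\frac{1+t-\frac{\alpha}{2v}\psi'(v+vt)}{1-\alpha\beta/2}-1.$$

We have $f(0)=0$ and

$$f'(t)=1-\frac\alpha2\cdot\frac{\psi''(v+vt)-\psi'(v)/v}{1-\alpha\beta/2}.$$

By (3), $0\le f'\le1-c\alpha$ on a fixed neighborhood of zero. Therefore $\|H_+\|_\infty\le(1-c\alpha)h\alpha+K\Lambda^2\alpha^2$. This gives (a) with $h=K\Lambda^2/c$.

For (c), take $\Theta=0$, so that $\|\dot H\|=\phi$. By (11), $\|\dot D_X\|,\|\dot D_S\|\le u'+2\Lambda u$. Lemma 3.2 now gives

$$\|\dot T\|\lesssim_\Lambda\alpha(u+u'),\qquad\|\dot q\|\lesssim_\Lambda\alpha^2(u+u').$$

The matrix $\Theta_+$ is the skew part of $T^{-1}\Gamma T+T^{-1}\dot T$, so $\|\Theta_+\|\lesssim_\Lambda\alpha(u+u')$. The claim follows from $\phi_+\le\|\dot H_+\|+2\|H_+\|_\infty\|\Theta_+\|$. □

## 4. Properties of the Gaussian Central Path

In this section the entries are Gaussian. Thus $L$ is uniformly distributed among the subspaces of codimension $m$. Fix $\nu\in(0,1]$.

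A *fiber* $\mathcal F$ is the set of all $L$ with a prescribed $\nu$-center. It is described by $x\in L$ and $s\in L^\perp$. The rotations of $\{x,s\}^\perp$ act transitively on it and define a uniform probability $\mathbb P_{\mathcal F}$. For $\nu=1$ there is only one fiber. The next lemma, a computation of Kac–Rice type, bounds the bias caused by conditioning on the center.

**Lemma 4.1**
Every event $\mathcal B$ satisfies $\mathbb P(\mathcal B)\le N\sup_{\mathcal F}\mathbb P_{\mathcal F}(\mathcal B)^{1/2}$.

*Proof*
We may assume that $\nu<1$. Then $x,s\ne0$ almost surely. The map $L\mapsto X=X(\nu)$ takes values in the hypersurface $\operatorname{Tr}X+\nu\operatorname{Tr}X^{-1}=n(1+\nu)$, which has the nonzero normal $w=\nu X^{-2}-E$.

Put $\mathcal HA=\nu X^{-1}AX^{-1}$ and $\mathcal T=\Pi_{L^\perp}+\Pi_L\mathcal H$, where $\Pi_L,\Pi_{L^\perp}$ are orthogonal projections. A tangent vector at $L$ is a linear map $B:L\to L^\perp$. Differentiating the equations of the center gives

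$$\mathcal T\dot X=Bx+B^*s.$$

The map $B\mapsto Bx+B^*s$ is onto $(s-x)^\perp$, and its singular values depend only on $\|x\|$ and $\|s\|$. Since $\mathcal T^*(s-x)=w$, the map $\mathcal T$ takes $w^\perp$ onto $(s-x)^\perp$ with Jacobian $\det\mathcal T\cdot\|s-x\|/\|w\|$. By the coarea formula, the conditional law on a fiber has density proportional to $\det\mathcal T=\det(\Pi_L\mathcal H|_L)$.

Write $L=\operatorname{span}(x)\oplus L'$, where $L'\subset\{x,s\}^\perp$ has dimension $d=N-m-1$. By taking a Schur complement, we see that the density is proportional to $D(L')=\det(\Pi_{L'}\mathcal H'|_{L'})$. Here $\mathcal H'\succ0$ depends only on the center.

Let $U$ be an $(N-2)\times d$ Gaussian matrix, written in an eigenbasis of $\mathcal H'$. The Cauchy–Binet formula gives

$$D(\operatorname{range}U)\det(U^TU)=\det(U^T\mathcal H'U)=\sum_{|I|=d}a_I(\det U_I)^2,\qquad a_I>0.$$

Consider the ratio of the second moment to the squared mean. Each $(\det U_I)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_d$ variables, so its ratio is $(d+1)(d+2)/2\le N^2$. By Minkowski's inequality, the ratio of the sum is at most $N^2$. The two factors on the left are independent, so the ratio of $D$ is also at most $N^2$. The Cauchy–Schwarz inequality completes the proof. □

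**Lemma 4.2**
There is an absolute constant $r_0$ with the following property. Call $L,L'\in\mathcal F$ *adjacent* if $L'=e^\Omega L$ for a skew map $\Omega$ on $S^n$ with $\Omega x=\Omega s=0$ and $\|\Omega\|\le r_0/\sqrt n$. Suppose that two subsets of $\mathcal F$ have equal probability, and that no member of one is adjacent to a member of the other. Then this probability is at most $e^{-100n}$.

*Proof*
The preimages of the two sets in the rotation group are at distance at least $\rho=2r_0/(\pi\sqrt n)$. The distance to the first preimage, truncated at $\rho$, differs from its mean by at least $\rho/2$ on one of them. Theorem 2.4 bounds the probability by $\exp(-(N-4)\rho^2/96)$. □

**Lemma 4.3**
There is $c_1>0$ such that the following hold with probability at least $1-e^{-cn^2}$.

- (a) Both $\|x\|$ and $\|s\|$ are $\asymp(1-\nu)\sqrt n$.
- (b) There is an orthogonal projector $\Pi$ with $S(\nu)\succeq c_1\Pi$ such that $\|\Pi zQ\|\ge c_1\|z\|$ for all $z\in L$ and all orthogonal projectors $Q$ of corank at most $c_1n$.
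- (c) The statement in (b) also holds for $X(\nu)$ and $L^\perp$.

*Proof*
Put $\kappa'=m/N$, and fix a small $\delta_0>0$. Since $g\bullet z\le\lambda(g)^T\lambda(z)$, Theorem 2.5 shows that the unit matrices violating

$$\gamma^T\lambda(z)\ge(\sqrt{\kappa'}-\delta_0)\sqrt n\,\|z\| \tag{13}$$

form a set of width at most $(\sqrt{\kappa'}-\delta_0+o(1))\sqrt N$. By Theorem 2.3, we may assume that (13) holds on $L$, and that it holds on $L^\perp$ with $1-\kappa'$ in place of $\kappa'$. In particular,

$$\|z\|_1\ge\tfrac14\sqrt{\kappa n}\,\|z\|\qquad(z\in L\cup L^\perp). \tag{14}$$

*Proof of (a).* Diagonalize $x$ and $s$ together, with $x_i$ non-increasing. Then $-s_i$ is also non-increasing. We use a bar for the average over $i$ and $|\cdot|_2$ for the root mean square. Put $a=1-\nu$. From $(1+x_i)(1+s_i)=\nu$ and $\overline{xs}=0$, we get $\bar x+\bar s=-a$.

If $x_is_i>0$, then both factors lie in $[-a,0)$. If $x_i>0$, then $-x_is_i\ge x_i^2/(1+x_i)$. Hence the positive part of $x$ satisfies $\overline{x_+^2/(1+x_+)}\le a^2$, and the Cauchy–Schwarz inequality gives $\overline{x_+}\le2a$. The same holds for $s$. Therefore $\overline{|x|}+\overline{|s|}\le9a$, and (14) gives $|x|_2,|s|_2\lesssim a$.

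Next, $\bar\gamma=0$ and $s+a=-x(1+s)$. Applying (13) to $-s$ gives

$$|s|_2\lesssim\overline{\gamma(-s-a)}\le2|x|_2(1+|s|_2)\lesssim|x|_2.$$

The reverse bound follows by symmetry. Since $|x|_2+|s|_2\ge a$, we obtain (a).

*Proof of (b) for $\nu\le\nu_*$.* Here $\nu_*$ is a small constant chosen below. Put $a_1=\sqrt{\kappa'}/|x|_2$ and $a_2=\sqrt{1-\kappa'}/|s|_2$. Both are $\asymp1$. Expanding the square, and using (13) and $x\perp s$, gives

$$|\gamma-a_1x+a_2s|_2^2\le3\delta_0.$$

Let $\vartheta=a_2-a_1$. The product of $a_1(1+x_i)$ and $a_2(1+s_i)$ is $O(\nu)$, so

$$|a_1(1+x)-(\gamma-\vartheta)_+|_2+|a_2(1+s)-(\vartheta-\gamma)_+|_2\lesssim\sqrt{\delta_0}+\sqrt\nu. \tag{15}$$

For a semicircle variable $\eta$, put $F(t)=\mathbb E\,\eta(\eta-t)_+$. Taking the inner product with $\gamma$ in the first term of (15) gives

$$F(\vartheta)=\kappa'+O(\sqrt{\delta_0}+\sqrt\nu)+o(1).$$

The function $F$ is continuous, equals 1 for $t\le-2$, and equals 0 for $t\ge2$. So $\vartheta$ lies in a fixed compact subset of $(-2,2)$.

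For $|t|<2$, the identity in Theorem 2.5 gives $F(t)>\mathbb P(\eta>t)^2$. Indeed, the difference quotient is 1 when both variables exceed $t$, and it is positive when exactly one does. Hence $\mathbb P(\eta>\vartheta)\le\sqrt{\kappa'}-3c_2$ for a constant $c_2>0$.

Let $\Pi$ be the spectral projector of $S(\nu)$ for $[c_3,\infty)$. Choose $c_3$ small, and then choose $\delta_0$ and $\nu_*\le c_3/2$ small. By (15) and Chebyshev's inequality,

$$\operatorname{corank}\Pi\le(\sqrt{\kappa'}-2c_2)n.$$

On the range of $\Pi$ we have $x\preceq-\frac12E$. Together with (a), this gives $\|\Pi xQ\|\ge c_4\|x\|$ whenever $\operatorname{corank}Q\le c_2n$.

These last two properties depend only on the center. Fix a fiber that has them. On this fiber $L=\operatorname{span}(x)\oplus L'$, where $L'$ is uniform of codimension $m-1$ in $\{x,s\}^\perp$. For a small constant $c_5$, let $\mathcal S$ consist of the unit matrices $z'\perp x,s$ such that $\|\Pi(z'+tx)Q\|\le c_5$ for some real $t$ and some $Q$ of corank at most $c_5^2n$.

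For such a matrix we have $\|tx\|\le2/c_4$. Put $z=z'+tx$ and $\Pi'=E-\Pi$. Then

$$z'=\Pi'z'\Pi'+\Pi z+(\Pi z\Pi')^T-t\Pi x.$$

In the decomposition $\Pi z=\Pi zQ+\Pi z(E-Q)$, the first term has Frobenius norm at most $c_5$, and the second has nuclear norm $O(c_5\sqrt n)$. The last term $t\Pi x$ is bounded and lies on a fixed line. Thus $\mathcal S$ has width at most

$$(\sqrt{\kappa'}-2c_2+O(c_5)+o(1))\sqrt N.$$

Take $c_5$ small. By Theorem 2.3 and Lemma 4.1, $L'$ misses $\mathcal S$ except with probability $e^{-cn^2}$. In that case, every $z=z'+tx\in L$ satisfies

$$\|\Pi zQ\|\ge\max\{c_5\|z'\|,\ c_4\|tx\|-\|z'\|\}\gtrsim\|z\|.$$

*Proof of (b) for $\nu\ge\nu_*$.* Let $\Pi$ be the spectral projector of $X(\nu)$ for $(0,2/c_6]$. By (5), its corank is at most $c_6n$. Also $S(\nu)\succeq\frac12c_6\nu_*\Pi$. If $Q$ has corank at most $c_6n$, then $z-\Pi zQ$ has rank at most $2c_6n$ and norm at most $\|z\|$. By (14),

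$$\|\Pi zQ\|\ge(\tfrac14\sqrt\kappa-\sqrt{2c_6})\|z\|.$$

A small $c_6$ proves (b). Part (c) follows by exchanging $L$ and $L^\perp$. □

For a skew map $\Omega$ on $S^n$, put $[\Omega]=\max\{\|\Omega A\|:\|A\|_\infty\le1\}$. Then $[\Omega]\le\sqrt n\|\Omega\|$. By duality and integration,

$$\|e^\Omega z-z\|_1\le[\Omega]\,\|z\|. \tag{16}$$

**Lemma 4.4**
There are constants $K_1,\delta>0$ such that, with probability at least $1-e^{-20n}$, the subspace $L$ is *regular at $\nu$* in the following sense.

- (a) Let $X,S\succ0$ be within Frobenius distance $\delta\sqrt n$ of $X(\nu),S(\nu)$, respectively. Let $G$ be a frame of $(X,S)$ with $\|H\|_\infty\le\frac12$, and let $\Omega$ be skew with $[\Omega]\le n^{1/4}$. Then $(e^\Omega L,G)$ is $K_1$-stable.
- (b) $\|x\|_\infty\le K_1\|x\|/\sqrt n$ and $\|s\|_\infty\le K_1\|s\|/\sqrt n$.

*Proof*
Work on the event $\mathcal E$ of Lemma 4.3. Let $z\in L$ and $A=e^\Omega z+B$. We have $W^{-1}\succeq\frac12\sqrt\nu X^{-1}$ and $W^{-1}\succeq S/(2\sqrt\nu)$. Hence

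$$4\|\mathcal G^{-1}A\|^2\ge\operatorname{Tr}(X^{-1}ASA).$$

For a small $a>0$, let $Q$ project onto the vectors $w$ satisfying three conditions:

- $w$ is orthogonal to the eigenvectors of $X$ with eigenvalue above $1/a$;
- $Aw$ is orthogonal to the eigenvectors of $S-S(\nu)$ with eigenvalue below $-a$;
- $w$ is orthogonal to the eigenvectors of $e^\Omega z-z$ with absolute eigenvalue above $\|z\|/\sqrt n$.

By (5) and (16), the corank of $Q$ is at most $3an+\delta^2n/a^2+n^{3/4}$. This is at most $c_1n$ if $a$, and then $\delta$, are small. We also have $X^{-1}\succeq aQ$ and $\|(e^\Omega z-z)Q\|\le n^{-1/8}\|z\|$. Therefore

$$4\|\mathcal G^{-1}A\|^2\ge a\big(c_1\|\Pi AQ\|^2-a\|A\|^2\big),\qquad \|\Pi AQ\|\ge(c_1-n^{-1/8})\|z\|-\|B\|.$$

Since $\|A\|\le\|z\|+\|B\|$, a small $a$ gives the first inequality of (8) for $e^\Omega L$. The second follows by symmetry, and Lemma 2.2 gives (a).

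For (b), let $\Omega$ be any skew map with $\|\Omega\|\le r_0/\sqrt n$, and follow the $\nu$-center of $e^{t\Omega}L$ for $0\le t\le1$. Its derivative solves (6) with $R=0$, $Y_0=\Omega x$ and $Z_0=\Omega s$. By (a), Lemma 4.3(a) and Gronwall's inequality, the center moves by $O(1-\nu)$ in Frobenius norm. In particular, it stays in the region covered by (a).

Fix orthonormal vectors $w,w'$. Conjugation by $E-2ww^T$ preserves $\mathcal E$ and changes the sign of $w^TX(\nu)w'$. Apply Lemma 4.2 to the fiber consisting of all subspaces. For a large $K$ it gives

$$\mathbb P\big(\mathcal E,\ w^TX(\nu)w'>K(1-\nu)\big)\le e^{-100n}.$$

The maximum of $w^TX(\nu)w'$ over orthonormal pairs is half the diameter of the spectrum. After subtracting the midpoint of the spectrum, we see that it is at most twice the maximum over a $\frac14$-net of such pairs. There is such a net with at most $9^{2n}$ elements.

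A union bound now shows that the diameter is $O(1-\nu)$. Since $|\operatorname{Tr}x|/n\lesssim1-\nu$, we get $\|x\|_\infty\lesssim1-\nu$. The same argument applies to $s$, and Lemma 4.3(a) gives (b). □

The next lemma bounds the solution of a Newton system in spectral norm, even when its right-hand side depends on $L$.

**Lemma 4.5**
There are constants $r\ge r_0$ and $K_2$ with the following property. Call $e^\Omega L$ a *deformation of $L$ at $\nu$* if $\Omega$ is skew, $\Omega x=\Omega s=0$ and $[\Omega]\le r$.

Let $\mathcal E$ be a set of subspaces regular at $\nu$, invariant under orthogonal conjugation. Let $R(\cdot)\in S^n$ be defined on their deformations and equivariant under conjugation. Suppose that for some $\zeta>0$, every $L\in\mathcal E$ and every deformation $L'$ of $L$ satisfy

$$\|R(L)\|_\infty\le\zeta,\qquad\|R(L')-R(L)\|\le\zeta. \tag{17}$$

Let $(Y,Z)$ solve (6) with $G=G_\nu$, $Y_0=Z_0=0$ and $R=R(L)$. Then

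$$\mathbb P\big(L\in\mathcal E,\ |Y,Z|_{G_\nu}>K_2\zeta\big)\le e^{-40n}.$$

*Proof*
Fix a fiber that meets $\mathcal E$, and use a basis in which $X(\nu)$ is diagonal. Let $\mathcal K_L$ be one of the four maps taking $R$ to $Y$, $Z$, $\mathcal G^{-1}Y$ or $\mathcal G^*Z$.

Suppose that $\mathcal O$ is orthogonal on $S^n$, and that $L$ and $\mathcal OL$ are both $K_1$-stable with $G_\nu$. The solution for $\mathcal OL$ solves (6) for $L$ with $Y_0=Y-\mathcal O^{-1}Y$ and $Z_0=Z-\mathcal O^{-1}Z$. Subtracting the solution for $L$ gives

$$\|\mathcal K_{\mathcal OL}-\mathcal K_L\|\le2K_1^2\|\mathcal O-\mathrm{id}\|. \tag{18}$$

Put $\Phi(L)=\mathcal K_LR(L)$. By (17), (18) and $\|R(L)\|\le\zeta\sqrt n$,

$$\|\Phi(L')-\Phi(L)\|\lesssim\zeta\qquad\text{if }L\in\mathcal E\text{ and }L'\text{ is adjacent to }L. \tag{19}$$

We first treat the off-diagonal part of $\Phi$. Let $w,w'$ be unit vectors supported on complementary coordinate sets. Conjugation by a diagonal sign matrix preserves the fiber and changes the sign of $w^T\Phi w'$. By (19) and Lemma 4.2,

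$$\mathbb P_{\mathcal F}(\mathcal E,\ w^T\Phi w'>K\zeta)\le e^{-100n}.$$

The off-diagonal part of $\Phi$ is four times the average of $\Pi_I\Phi\Pi_{I^c}$ over all coordinate projectors $\Pi_I$. Using $\frac14$-nets for each $I$, we find that its spectral norm is $O(\zeta)$ except with probability $18^ne^{-100n}$.

For the $i$-th diagonal entry, let $F_1=e_ie_i^T$ and $F_2=(e_1e_2^T+e_2e_1^T)/\sqrt2$. Let $F_1'$ be the normalized projection of $F_1$ onto $\{x,s\}^\perp$. It is diagonal. By Lemma 4.4(b), $\|F_1'-F_1\|\lesssim n^{-1/2}$, and hence $\|F_1'\|_1\lesssim1$.

Let $\mathcal O$ be the rotation through $\pi$ in the plane of $F_1',F_2$. Its generator satisfies $[\Omega]\le\pi(\|F_1'\|_1+\|F_2\|_1)\lesssim1$. We choose $r$ above this bound, so that $\mathcal OL$ is a deformation of $L$.

The corresponding rotation $\mathcal O_0$ in the plane of $F_1,F_2$ commutes with $\mathcal G$. Hence $\mathcal K_{\mathcal O_0L}=\mathcal O_0\mathcal K_L\mathcal O_0$. Moreover, $\|\mathcal O-\mathcal O_0\|\lesssim n^{-1/2}$ and $\|\mathcal O_0R(L)-R(L)\|\lesssim\zeta$. Now (17) and (18) give

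$$\Phi(\mathcal OL)_{ii}=-\Phi(L)_{ii}+O(\zeta)\qquad(L\in\mathcal E).$$

For a large $K$, (19) shows that no member of $\mathcal E\cap\{\Phi_{ii}>K\zeta\}$ is adjacent to a member of its image under $\mathcal O$. Lemma 4.2 bounds the probability of this set by $e^{-100n}$. The same holds for $-\Phi_{ii}$.

Summing over all cases and the four maps gives at most $e^{-90n}$ on each fiber. Lemma 4.1 completes the proof. □

**Corollary 4.6**
Let $\ell(\nu)=\sqrt\nu\,|X'(\nu),S'(\nu)|_{G_\nu}$. With probability at least $1-e^{-15n}$,

$$\int_{e^{-n}}^1(\ell(\nu)-K_2)_+\frac{d\nu}\nu\le e^{-n}. \tag{20}$$

*Proof*
The pair $\sqrt\nu(X',S')$ solves (6) with $R=E$ and $Y_0=Z_0=0$. Lemmas 4.4 and 4.5 give $\mathbb P(\ell(\nu)>K_2)\le2e^{-20n}$. By (5) and (7), we always have $\ell(\nu)\le2n^{3/2}/\sqrt\nu$. Now apply Fubini's theorem and Markov's inequality. □

## 5. Analysis of the Algorithm for SDO

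We first bound the search directions for Gaussian data. Put

$$K_3=\max_{1/2\le t\le2\bar t}|\psi'(t)|,\qquad\bar\omega=\max\{1,4K_2K_3\}.$$

Fix a schedule with $k\le n$, and measure the distance to the central path by

$$d_j=\big|X_j-X(\nu_j),\,S_j-S(\nu_j)\big|_{G_{\nu_j}}\big/\sqrt{\nu_j}.$$

When $d_j$ is small, Lemma 3.2 shows that the norms associated with $G_{\nu_j}$ and with a frame $G_j$ of the iterate agree within a factor 2.

Let $\mathcal E_k$ be the event that (20) holds, that $L$ is regular at $\nu_0,\dots,\nu_k$, and that

$$d_j\le\sqrt\alpha,\qquad\omega_j\le\bar\omega\qquad(j<k).$$

Write $(X_c,S_c)$ for the $\nu_k$-center and $G_c=G_{\nu_k}$. Define

$$R_1=\frac{\mathcal G_c^{-1}(X_k-X_c)+\mathcal G_c^*(S_k-S_c)}{\sqrt{\nu_k}},\qquad R_2=\frac{\mathcal G_c^{-1}\Delta X_k+\mathcal G_c^*\Delta S_k}{\sqrt{\nu_k}}.$$

**Lemma 5.1**
Let $\alpha$ be sufficiently small and $L\in\mathcal E_k$. Then $d_k\le2\sqrt\alpha$. The matrices $R_1,R_2$ are defined on every deformation of $L$ at $\nu_k$. They satisfy (17) with $\zeta=K\alpha$ and $\zeta=K_3+K\sqrt\alpha(1+\omega_k)$, respectively.

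*Proof*
We have $d_0=0$. For $k\ge1$, (20) gives $\int_{\nu_k}^{\nu_{k-1}}\ell\,d\nu/\nu\lesssim\alpha$. On this interval, the norms $|\cdot|_{G_\nu}$ therefore change by a factor $1+O(\alpha)$, and the center moves by $O(\alpha\sqrt{\nu_k})$ in these norms. So does the iterate. Hence $d_k\le\sqrt\alpha+O(\alpha)\le2\sqrt\alpha$.

Let $e^\Omega L$ be a deformation, and run the schedule on $L_t=e^{t\Omega}L$ for $0\le t\le1$. All these subspaces have the $\nu_k$-center $(X_c,S_c)$. Put

$$U_j=\frac{\|\dot X_j,\dot S_j\|_{G_j}}{\sqrt{\nu_j}},\qquad U_j'=\frac{\|\Delta\dot X_j,\Delta\dot S_j\|_{G_j}}{\sqrt{\nu_j}},$$

$$\rho_j=\frac{\max\{\|X_j-X_c\|_\infty,\|S_j-S_c\|_\infty\}}{\sqrt{\nu_j}}.$$

Integrating along the central path and using (20) gives $\rho_j(0)\le2K_2+2$.

Let $\Lambda$ be a constant chosen below. Consider the maximal interval starting at $t=0$ on which $\omega_j\le\Lambda$ for $j<k$ and $\int_0^tU_j\le\Lambda$ for $j\le k$. On this interval, Lemma 3.3 gives $\|H_j\|_\infty\le h\alpha$ for $j\le k$. Iterate $j$ is within Frobenius distance $2\sqrt{\alpha n}+\Lambda\le\delta\sqrt n$ of the $\nu_j$-center of $L$. By regularity, $(L_t,G_j)$ is $K_1$-stable.

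If $z(t)\in L_t$, then $\dot z\in\Omega z+L_t$. We apply this to $X_j-X_c$ and $\Delta X_j$, and likewise on the dual side. Stability and (12) give

$$U_j\le2K_1(\phi_j+r\rho_j),\qquad U_j'\lesssim(1+\omega_j)U_j+\omega_j. \tag{21}$$

By (11), for almost every $t$ we also have

$$|\dot\rho_j|\le U_j,\qquad|\dot\omega_j|\le U_j'+2\omega_jU_j. \tag{22}$$

Since $\rho_j\le2K_2+2+\Lambda$, Lemma 3.3(c) and (21) give

$$\phi_{j+1}\le(1-c\alpha)\phi_j+K_\Lambda\alpha^2(1+\phi_j),\qquad\phi_0=0.$$

If $\alpha$ is small in terms of $\Lambda$, it follows that $\phi_j\le K_\Lambda\alpha\le1$ for all $j\le k$.

Insert $\phi_j\le1$ into (21) and (22). Gronwall's inequality gives

$$U_j\le K_4,\qquad1+\omega_j(t)\le K_4(1+\omega_j(0))\qquad(j\le k),$$

where $K_4$ does not depend on $\Lambda$. Choose $\Lambda=2K_4(1+\bar\omega)$. The inequalities defining the interval then remain strict, so the interval is all of $[0,1]$. From now on $\Lambda$ is one of our fixed constants.

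For the last iterate we have $\rho_k\le d_k$, and $|\dot d_k|\le2U_k$ while $d_k$ is small. By (21) and Gronwall's inequality, $d_k,U_k\lesssim\sqrt\alpha$ on $[0,1]$.

Apply Lemma 3.2 to $(X_k,S_k)$ with $G=G_c$. All of

$$\|B_i\|_\infty,\quad\|\dot B_i\|,\quad\|T-E\|_\infty,\quad\|\dot T\|$$

are $O(\sqrt\alpha)$. Hence $\|q\|_\infty,\|\dot q\|\lesssim\alpha$. In the frame $G_cT$ we have

$$\|\dot H_k\|\le\phi_k+K\|H_k\|_\infty\|\dot T\|\lesssim\alpha.$$

Since $R_1=2B_1=2(H_k-q)$, the assertion about $R_1$ follows. Finally,

$$R_2=-\psi'\big(v_k(E+H_k)\big)/v_k+(TD_XT-D_X)+(T^{-1}D_ST^{-1}-D_S).$$

By (11) and (21), $\|\dot D_X\|,\|\dot D_S\|\lesssim1+\omega_k(0)$. Thus

$$\|R_2\|_\infty\le K_3+K\sqrt\alpha\,\omega_k,\qquad\|\dot R_2\|\lesssim\sqrt\alpha(1+\omega_k(0)).$$

Integration completes the proof. □

**Theorem 5.2**
For Gaussian data and sufficiently small $\alpha$, the following holds with probability at least $1-e^{-n}$. Every schedule with $k\le n$ has strictly feasible iterates and satisfies $\omega_k\le\bar\omega$.

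*Proof*
Fix a schedule. The event $\mathcal E_k$ is invariant under conjugation, and $R_1,R_2$ are equivariant. Apply Lemma 4.5 to $R_1$. On $\mathcal E_k$ it gives $d_k\le K_2K\alpha\le\sqrt\alpha$, except with probability $e^{-40n}$.

By stability, $\omega_k\lesssim\sqrt n$ on $\mathcal E_k$. For each of the $O(\log n)$ relevant values $w=2^i\bar\omega$, $i\ge0$, apply Lemma 4.5 to $R_2$ on $\mathcal E_k\cap\{w<\omega_k\le2w\}$. Outside a set of probability $e^{-40n}$, we obtain

$$\omega_k\le2K_2(K_3+3K\sqrt\alpha\,w)\le w$$

for small $\alpha$. This contradicts $\omega_k>w$, so the event itself has probability at most $e^{-40n}$.

Take a union bound over the $O(4^n)$ schedules, including the exceptional events of Lemma 4.4 and Corollary 4.6. Induction on $k$ proves the theorem. Feasibility follows from Lemma 3.3. □

We now pass to the general distributions in (2). Let $\mathcal A$ be the $m\times N$ matrix whose rows are the coordinates of $A_i/\sqrt N$ in the standard orthonormal basis of $S^n$. The entries of $\sqrt N\mathcal A$ are independent, symmetric and uniformly subgaussian, with variance one. Define $\Delta y$ by $\Delta S=-\mathcal A^T\Delta y$.

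Put $M=n^{2c_0}$, where $c_0$ is a small absolute constant. For large $n$, every constant and every fixed power of $\log n$ is at most $M$. The exponents in expressions $M^{O(1)}$ below are absolute and do not depend on $c_0$.

Let $\Sigma$ be the set of schedules with $k\le\log^3n$ and $\nu_k\ge1/M$. It contains the initial segments of its members. For $\sigma\in\Sigma$, use the direction at its last step, in the frame $W^{1/2}$, to form the block diagonal matrix

$$Y_\sigma=D_X\oplus D_S\oplus\nu_k^{-1/2}\big(\Delta X\oplus\Delta S\oplus\operatorname{diag}(\Delta y)\big).$$

With $\chi=\log^4n$, define

$$\mathcal Z_\sigma=e^{-\chi(\bar\omega+1)}\operatorname{Tr}\cosh(\chi Y_\sigma),\qquad\mathcal Z=\sum_{\sigma\in\Sigma}\mathcal Z_\sigma.$$

We set $\mathcal Z=\infty$ if $\mathcal A$ is rank deficient or if one of the iterates is not positive definite. For large $n$,

$$\max_\sigma\|Y_\sigma\|_\infty\le\bar\omega\ \Rightarrow\ \mathcal Z\le1,\qquad \mathcal Z\le4\ \Rightarrow\ \max_\sigma\|Y_\sigma\|_\infty\le\bar\omega+2. \tag{23}$$

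**Lemma 5.3**
Let $\alpha$ be sufficiently small. Suppose that $\mathcal Z\le4$ and that the singular values of $\mathcal A$ lie in $[1/M,M]$. Let $\partial$ denote differentiation with respect to one entry $\mathcal A_{ia}$, and put

$$h_\sigma^{ia}=\sum_{j\le k}\big(|(\Delta X_j)_a|+|(\Delta y_j)_i|\big).$$

Then $|\partial^l\mathcal Z_\sigma|\le M^{O(1)}h_\sigma^{ia}\mathcal Z_\sigma$ for $1\le l\le4$. The one-sided derivatives of $h_\sigma^{ia}$ are at most $M^{O(1)}h_\sigma^{ia}$ in absolute value.

*Proof*
By (23), Lemma 3.3 applies with $\Lambda=\bar\omega+2$. Summing the steps gives $\|X_j\|_\infty,\|S_j\|_\infty,h_\sigma^{ia}\le M$. Since $\|H_j\|_\infty\le\frac12$ and $\nu_j\ge1/M$, the matrices $X_j,S_j,W_j$ and their inverses have spectral norm at most $M^{O(1)}$.

Let $\mathcal L_j$ be the derivative of the step $(X_j,S_j)\mapsto(X_{j+1},S_{j+1})$, with $\mathcal A$ fixed. We first show that

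$$\|\mathcal L_{j'}\cdots\mathcal L_j\|\le M^{O(1)}\qquad(j\le j'<k). \tag{24}$$

Start a variation of norm one at step $j$. At every later step, $\dot X\in\dot X_j+L$ and $\dot S\in\dot S_j+L^\perp$. By (7) and (12), we have $u\le2\phi+M^{O(1)}$ and $u'\lesssim u$. Lemma 3.3(c) then gives

$$\phi_+\le(1-c\alpha/2)\phi+\alpha^2M^{O(1)}.$$

Thus $\phi$ and $u$ stay below $M^{O(1)}$, which proves (24).

Write the Newton system as

$$\mathcal A\Delta X=0,\qquad\Delta S+\mathcal A^T\Delta y=0,\qquad\Delta X+W\Delta SW=-\sqrt\mu\,W^{1/2}\psi'(V)W^{1/2}.$$

The inverse of this linear system has norm at most $M^{O(1)}$. The matrices $W^{\pm1/2}$ and the right-hand side are built from $(X,S)$ by products and smooth matrix functions. Their derivatives of order at most four are multilinear maps of norm at most $M^{O(1)}$ for the Frobenius norm. No factor depending on $n$ appears here: after a smooth cutoff, the $l$-th derivative of a matrix function $f$ has norm $O(\int|t|^l|\hat f(t)|\,dt)$.

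Differentiate the system $l$ times. We obtain the same linear system for $\partial^l(\Delta X_j,\Delta y_j,\Delta S_j)$, with three kinds of terms on the right:

1. terms linear in $\partial^l(X_j,S_j)$, which produce $\mathcal L_j$;
2. unit vectors multiplied by $l\,\partial^{l-1}(\Delta X_j)_a$ or $l\,\partial^{l-1}(\Delta y_j)_i$;
3. multilinear expressions in derivatives of orders $1,\dots,l-1$, with coefficients of norm at most $M^{O(1)}$.

For $l=1$, the second kind is bounded by $h_\sigma^{ia}$ and the third is absent. Use induction on $l$, and sum the forcing terms over the steps by (24). It follows that all derivatives of orders 1 to 4 of the iterates, the directions and $Y_\sigma$ have Frobenius norm at most $M^{O(1)}h_\sigma^{ia}$.

By Duhamel's formula and Hölder's inequality, the $l$-th derivative of $\operatorname{Tr}e^Y$ in directions $F_1,\dots,F_l$ is at most $\operatorname{Tr}e^Y\prod_i\|F_i\|_\infty$ in absolute value. The chain rule completes the proof. □

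**Theorem 5.4**
There is an absolute constant $c_0>0$ such that, for every distribution in (2) and sufficiently small $\alpha$, the following holds with probability at least $1-n^{-1/4}$. Every schedule in $\Sigma$ has strictly feasible iterates and satisfies $\omega_k\le\bar\omega+2$. The threshold on $\alpha$ does not depend on the distribution.

*Proof*
Let $F(\mathcal A)=f(\mathcal Z)$, where $f$ is smooth, $0\le f\le1$, $f=1$ on $[0,1]$, and $f=0$ on $[2,\infty]$. By (23), it suffices to prove that $\mathbb EF\ge1-n^{-1/4}$.

First let the data be Gaussian. Multiplying $\mathcal A$ on the left by an orthogonal matrix preserves $L$ and rotates $\Delta y$. Thus a nonzero $\Delta y$ has a uniformly distributed direction in $R^m$. Its entries are at most $n^{-3/4}\|\Delta y\|$ in absolute value, except with probability $2me^{-c\sqrt n}$. On the events of Theorems 2.6 and 5.2, we have $\|\Delta y\|\lesssim\sqrt{n\nu_k}$. A union bound over $\Sigma$ and (23) give $\mathbb EF\ge1-1/n$.

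For $0\le t\le1$, let each entry of $\mathcal A^t$ independently have the given law with probability $t$, and the Gaussian law otherwise. Then

$$\frac d{dt}\mathbb EF(\mathcal A^t)=\sum_{i,a}\mathbb E\big[F_{ia}(\xi_{ia}/\sqrt N)-F_{ia}(g/\sqrt N)\big]. \tag{25}$$

Here $F_{ia}(z)$ is $F(\mathcal A^t)$ with the entry $(i,a)$ replaced by $z$. The variable $\xi_{ia}$ is an independent copy of $\sqrt N\mathcal A_{ia}$, and $g$ is an independent standard Gaussian.

Let $\mathcal I=[-\log n/\sqrt N,\ \log n/\sqrt N]$. Except with probability at most $n^{-10}$, all entries of $\mathcal A^t$ lie in $\mathcal I$ and its singular values lie in $[2/M,M/2]$. Fix such a matrix, and vary its entry $(i,a)$ in $\mathcal I$.

If $\mathcal Z>2$ throughout this segment, then $F_{ia}=0$ on $\mathcal I$. Otherwise, start from a point with $\mathcal Z\le2$. For small $c_0$ we have $M^{O(1)}|\mathcal I|=o(1)$. By Lemma 5.3 and continuation, every $h_\sigma^{ia}$ and every $\mathcal Z_\sigma$ changes by a factor $1+o(1)$ on the whole segment. In both cases,

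$$\sup_{\mathcal I}|F_{ia}^{(l)}|\le M^{O(1)}\,\mathbf 1_{\{\mathcal Z\le4\}}\sum_\sigma h_\sigma^{ia}\mathcal Z_\sigma\qquad(1\le l\le4),$$

where the right-hand side is evaluated at $\mathcal A^t$ itself.

When $\mathcal Z\le4$, the norms of $\Delta X_j$ and $\Delta y_j$ are at most $M^{O(1)}\sqrt n$. By the Cauchy–Schwarz inequality,

$$\sum_{i,a}h_\sigma^{ia}\le M^{O(1)}N^{3/2}\sqrt n.$$

The first three moments of $\xi_{ia}$ and $g$ agree. Expand $F_{ia}$ to third order at zero in (25). Values outside $\mathcal I$ and exceptional matrices contribute at most $n^{-5}$ in total. We obtain

$$\Big|\frac d{dt}\mathbb EF(\mathcal A^t)\Big|\le M^{O(1)}N^{-2}N^{3/2}\sqrt n+n^{-5}\le M^{O(1)}n^{-1/2}.$$

For small $c_0$ this is at most $n^{-1/3}$. Integration over $t$ proves the theorem. □

We can now count the iterations. For $\epsilon\le n$, the number of outer iterations is

$$J=1+\left\lfloor\frac{\log(n/\epsilon)}{|\log(1-\theta)|}\right\rfloor.$$

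**Theorem 5.5**
Let $\psi$ satisfy (3), and fix $\kappa\in(0,\frac12)$, $\theta\in(0,1)$ and $\tau_0>0$. There are $\alpha_0,K_0>0$, depending only on these data, with the following property. Let $0<\alpha\le\alpha_0$, let $n$ be large in terms of these data, $\alpha$ and $\varsigma$, and let $1\le\tau\le\tau_0n$. Draw the problem from (2), and assume one of the following:

- (U) $n^{1-c_0}\le\epsilon\le n$;
- (G) the entries are Gaussian and $e^{-\sqrt n}\le\epsilon\le n$.

With probability at least $1-n^{-1/4}$ in case (U), and at least $1-e^{-n}$ in case (G), Algorithm 1 stays strictly feasible and stops with $X\bullet S\le K_0\epsilon$. On the same event, its total number $I$ of inner iterations satisfies

$$(1-K_0\alpha)(J-K_0)\frac{T_\psi}\alpha\ \le\ I\ \le\ (1+K_0\alpha)\,J\,\frac{T_\psi}\alpha. \tag{26}$$

*Proof*
Work on the event of Theorem 5.4 in case (U), and of Theorem 5.2 in case (G). We argue by induction along the run, while it remains in the range of that theorem. Lemma 3.3 gives $V=v(E+H)$ with $\|H\|_\infty\lesssim\alpha$.

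We first check that the targets form a schedule. A barrier update increases $v$, and a step replaces $v$ by $v-\frac\alpha2\psi'(v)\in[1,v]$. At the end of an inner loop, $\lambda_n(V)\le\varrho(\tau_0)$. Hence $v\le\bar t$ after the next update.

Put $w=\varrho(\Psi(V)/n)$. All eigenvalues of $V$ equal $v+O(\alpha)$. Since $v\ge1$ and $\psi(t)\asymp(t-1)^2$ near 1, we also have $w=v+O(\alpha)$. The function $(\psi')^2/\psi$ extends smoothly and positively across $t=1$. Therefore

$$\|\psi'(V)\|^2=(1+O(\alpha))\,n\,\psi'(w)^2.$$

By Lemma 3.3(b) and Taylor's theorem for $\Psi$,

$$\psi(w_+)=\psi(w)-\tfrac\alpha2(1+O(\alpha))\psi'(w)^2.$$

Thus $w-1$, and hence $\psi'(w)$, changes by a factor $1+O(\alpha)$ in one step. It follows that

$$\int_{w_+}^w\frac{2\,dt}{\psi'(t)}=\alpha(1+O(\alpha)). \tag{27}$$

An inner loop stops as soon as $w\le t_0$. The next loop therefore starts with $w\le t_1+O(\alpha)$. If the previous loop was nonempty, the next starts with $w=t_1+O(\alpha)$ and is also nonempty. The first nonempty loop occurs within $O(1)$ updates, because until then $V=(1-\theta)^{-j/2}E$ after $j$ updates.

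Both $T_\psi$ and $\psi'(t_1)$ are bounded below by positive constants. Summing (27) shows that every loop has at most $(1+O(\alpha))T_\psi/\alpha$ steps. Every loop after the first nonempty one has at least $(1-O(\alpha))T_\psi/\alpha$ steps. This is (26).

It remains to check the range. Since $t_0-1\asymp\sqrt{\tau/n}$,

$$T_\psi=\frac{\log(n/\tau)}{\psi''(1)}+O(1). \tag{28}$$

The upper bound in (26) is therefore less than $\log^3n$ in case (U), and less than $n$ in case (G). In case (U) we also have $\nu\ge\mu\ge(1-\theta)\epsilon/n\ge1/M$. So the run never leaves the required range. At termination, $X\bullet S=\mu\|V\|^2\lesssim n\mu<\epsilon$. □

**Corollary 5.6**
The kernels $\psi_c$ and $\psi_p$, $1\le p<2$, satisfy (3). Under the assumptions of Theorem 5.5, and with the probability stated there, the following hold.

- (a) If $\tau=\tau_0n$ and $J\ge2K_0$, then $I\asymp\alpha^{-1}\log(n/\epsilon)$.
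- (b) As $\tau/n\to0$ and $J\to\infty$, the count for $\psi_p$ is

$$I=(1+O(\alpha)+o(1))\,\frac{J\log(n/\tau)}{\alpha(1+2p)}.$$

The count for $\psi_c$ is the same with $1+2p$ replaced by 2.

*Proof*
We have $t\psi_c''-\psi_c'=2/t$. For $\psi_p$,

$$\psi_p''(t)=1+\frac{p(2-p)t+p^2}{t^4}e^{p(1/t-1)}>1,\qquad t-\psi_p'(t)=\frac{t^2-pt+p}{t^2}e^{p(1/t-1)}>0.$$

Hence $t\psi_p''>t>\psi_p'$. We may assume that $K_0\alpha_0\le\frac12$. Now use (26) and (28), with $\psi_p''(1)=1+2p$ and $\psi_c''(1)=2$. □

In the regime of (b), for any two fixed values of $p$ and sufficiently small $\alpha$, the larger value is faster, and both are faster than the logarithmic kernel. This is the ordering observed in [21]. The gain enters only through the product $\alpha\psi''(1)$, so it amounts to a longer effective step.

**Remark 5.7**
Both the randomness and the matrix structure are needed. Let $Z=\sqrt{n/2}\operatorname{diag}(1,-1,0,\dots,0)$, and choose $L$ with $E+Z\in L$ and $E-Z\in L^\perp$. The first direction is $\Delta X=-\frac\beta2(E+Z)$, with $\beta\gtrsim1$. Feasibility then requires $\alpha=O(n^{-1/2})$.

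For Gaussian LO with proportional dimensions, project the all-ones vector onto $L$. The component of this projection orthogonal to the all-ones vector has a uniform direction and, with high probability, norm $\asymp\sqrt n$. Its largest entry is then of order $\sqrt{\log n}$. A constant step therefore fails for large $n$ in that model as well.

## 6. Numerical Results

We report no new experiments. Instead, we evaluate the formula at the parameters $n=5$, $\tau=3$, $\epsilon=10^{-8}$ and $\theta=0.1$ used in [21]. Theorem 5.5 is not claimed for this dimension or these step sizes, so the comparison is only an illustration.

Put $\bar\beta=|\log(1-\theta)|/T_\psi$. This is a harmonic mean of $\psi'(t)/t$ over $[t_0,t_1]$, and we approximate it by the value at $\sqrt{t_0t_1}$. The leading term in (26) is $\log(n/\epsilon)/(\alpha\bar\beta)$. At a central point, a step multiplies the gap by exactly $1-\alpha\beta$, and the final gap is about $t_0^2\epsilon$. We therefore use

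$$\hat I=\frac{\log\big(n/(t_0^2\epsilon)\big)}{-\log(1-\alpha\bar\beta)},$$

which differs from the leading term only by errors of the orders appearing in (26). The table gives $\hat I$, with the count reported in [21] in parentheses.

| Kernel | $t_0$ | $\bar\beta$ | $\alpha=0.3$ | $\alpha=0.4$ | $\alpha=0.5$ |
|---|---|---|---|---|---|
| $\psi_c$ | 1.853 | 0.724 | 76.8 (77) | 55.0 (56) | 41.8 (43) |
| $p=1$ | 1.795 | 0.742 | 74.9 (96) | 53.6 (54) | 40.7 (41) |
| $p=1.2$ | 1.763 | 0.773 | 71.6 (73) | 51.1 (52) | 38.7 (39) |
| $p=1.4$ | 1.736 | 0.801 | 68.9 (70) | 49.0 (50) | 37.0 (38) |
| $p=1.6$ | 1.712 | 0.827 | 66.5 (67) | 47.2 (48) | 35.5 (37) |
| $p=1.8$ | 1.692 | 0.850 | 64.5 (65) | 45.7 (46) | 34.3 (35) |
| $p=1.9$ | 1.683 | 0.860 | 63.6 (64) | 45.0 (46) | 33.8 (27) |

The formula has no fitted parameter and does not use the problem data. It is within two iterations of 19 of the 21 reported counts. It does not explain the entries 96 and 27. The remaining kernel tested in [21], namely $t+t^{-1}-2$, violates (3) for $t>\sqrt3$ and has $t_0\approx2.13$, so our analysis does not apply to it.

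## 7. Concluding Remarks

For the random model (2) and small constant steps, we have determined the number of Newton steps of the large-update kernel algorithm up to a factor $1+O(\alpha)$ and a bounded number of initial updates. The answer is the integral (4). It is the same for all distributions in the model, and it depends on the kernel only to the right of $t=1$.

The constants $\alpha_0$ and $c_0$ have not been made explicit. For non-Gaussian data, the proof covers a gap reduction by $n^{c_0}$, and we do not know whether the law persists to exponentially small accuracy. Line searches, other starting points, the regime $m=o(n^2)$, and kernels violating (3) are not covered.
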